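# Uniform Approximation of Normalized Product Semigroup Kernels Needs Exponentially Many Laplace Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplace features approximate semigroup kernels to small additive error, using a number of features nearly linear in the dimension $d$. These kernels can be exponentially small on the diagonal, so additive error need not preserve angles in feature space. We show that the guarantee cannot be extended to the normalized kernel. For every product semigroup kernel given by a density, small constant uniform error on count vectors with entries $O(d)$ requires $2^{\Omega(d)}$ features. This holds even with arbitrary complex nodes, an arbitrary linear layer and an arbitrary rescaling of each input's feature vector. Feature maps of another form need only $O(d\log d)$ coordinates.

For real nodes and positive weights we determine the exact exponent, at fixed error without rescaling and in the limit of small error with it. Consider the Exponential-Semigroup or Reciprocal-Semigroup kernel on histograms, with smallest value $e^{-N}$ and $\log d\ll N\ll d$. The answer is $e^{(1+o(1))N}$, and Monte Carlo attains it. On cubes, under a second-moment condition, the exponent is given by a one-dimensional variational formula.

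## 1. Introduction

An explicit feature map replaces a kernel by a low-dimensional inner product, so that linear solvers can be used. On $\mathbb{R}^d_+$, bounded continuous kernels that depend only on $\mathbf{x}+\mathbf{z}$ are Laplace transforms of non-negative measures [3]. Yang, Sindhwani, Fan, Avron and Mahoney [19] sample nodes $\mathbf{w}_i$ from this measure and use the features $e^{-\mathbf{w}_i^T\mathbf{x}}/\sqrt{s}$. Their analysis concerns product kernels

$$k(\mathbf{x},\mathbf{z})=\Phi(\mathbf{x}+\mathbf{z}),\qquad \Phi(\sigma)=\prod_{j=1}^d\phi(\sigma_j),\qquad \phi(t)=e^{-\psi(t)}=\int_0^\infty e^{-tw}q(w)\,dw,\tag{1}$$

where $q$ is a probability density. Their two examples are the *Exponential-Semigroup* kernel, $\psi(t)=\beta\sqrt t$, and the *Reciprocal-Semigroup* kernel, $\psi(t)=\log(1+t/\lambda)$. They obtain uniform additive error $\epsilon$ with $\tilde O(d/\epsilon^2)$ features, and suggest better integration rules as a route to further gains.

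The same rate holds for random Fourier features [16], but a shift-invariant kernel has a constant diagonal. In (1), the diagonal can be so small that the zero map has negligible additive error on most of the domain. We ask whether Laplace features can meet the scale-free version of the guarantee.

**Definition 1.** *A feature map $\Psi$ is $\epsilon$-accurate on $\mathcal{M}$ if, for all $\mathbf{x},\mathbf{z}\in\mathcal{M}$,*
$$|\langle\Psi(\mathbf{x}),\Psi(\mathbf{z})\rangle-k(\mathbf{x},\mathbf{z})|\le\epsilon\sqrt{k(\mathbf{x},\mathbf{x})k(\mathbf{z},\mathbf{z})}.$$

We consider three increasingly general constructions. In each, all parameters may be optimized for the kernel and the domain.

**Definition 2.** *A* Laplace map *of size $s$ is $\mathbf{x}\mapsto(\sqrt{c_i}\,e^{-\mathbf{w}_i^T\mathbf{x}})_{i\le s}$, with $c_i>0$ and $\mathbf{w}_i\in\mathbb{R}^d$. A* rescaled Laplace map *is a Laplace map times an arbitrary scalar function $\rho(\mathbf{x})$. An* exponential map *of size $s$ is*
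$$\Psi(\mathbf{x})=\rho(\mathbf{x})\,B\,\mathbf{e}(\mathbf{x}),\qquad \mathbf{e}(\mathbf{x})=(e^{-\mathbf{w}_i^T\mathbf{x}})_{i\le s},$$
*with $\mathbf{w}_i\in\mathbb{C}^d$, any complex matrix $B$ and any scalar function $\rho$.*

Laplace maps include quasi-Monte Carlo, importance sampling and Gaussian quadrature. Rescaling includes normalizing the feature vector. Exponential maps also include Fourier features of the raw input and learned linear layers.

Let $N=\max_{\mathbf{x}\in\mathcal{M}}\log(1/k(\mathbf{x},\mathbf{x}))$. Our contributions are as follows.

- For every kernel (1), an exponential map that is $1/20$-accurate on count vectors with entries $O(d)$ has size $2^{\Omega(d)}$. On histograms we obtain stretched-exponential bounds for both examples and for the Exponentiated-$\chi^2$ kernel (Theorem 4). No such bound holds for the Gaussian kernel, whose Fourier features form an exponential map.
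- For both examples on histograms, with $\log d\ll N\ll d$ and fixed error, the smallest Laplace map has size $e^{(1+o(1))N}$. Converting the additive rate of [19] to Definition 1 costs a factor $e^{2N}$. This exponent can therefore be halved, and no positive integration rule improves it further (Theorem 6).
- On cubes we find the exact exponent for every density satisfying the moment condition of [19] (Theorem 7). Rescaling changes neither exact exponent as $\epsilon\to0$.

Later work on semigroup kernels gave faster structured features [14] and Gauss–Legendre features with spectral guarantees [8]. The closest lower bounds that we know are of two kinds. Some concern independently sampled Fourier features [1, 5]. Others derive from the rank or spectrum of the kernel [2, 4], including a recent exponential bound for unbiased features of the softmax kernel [15]. The first kind does not cover optimized nodes. The second cannot give our results, because the normalized kernels do have small approximate rank (Proposition 3). Theorem 4 is closer in spirit to depth separations for neural networks [7]. Its main difficulty is the unrestricted factor $\rho$.

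## 2. Normalized Semigroup Kernels

The normalized kernel is
$$K(\mathbf{x},\mathbf{z})=k(\mathbf{x},\mathbf{z})/\sqrt{k(\mathbf{x},\mathbf{x})k(\mathbf{z},\mathbf{z})}.$$
If $\Psi$ is $\epsilon$-accurate with $\epsilon\le1/3$, then $\|\Psi(\mathbf{x})\|^2/k(\mathbf{x},\mathbf{x})\in[1-\epsilon,1+\epsilon]$, and so

$$\left|\frac{|\langle\Psi(\mathbf{x}),\Psi(\mathbf{z})\rangle|}{\|\Psi(\mathbf{x})\|\,\|\Psi(\mathbf{z})\|}-K(\mathbf{x},\mathbf{z})\right|\le\frac{2\epsilon}{1-\epsilon}\le3\epsilon.\tag{2}$$

For the Reciprocal-Semigroup kernel,
$$K(\mathbf{x},\mathbf{z})=\prod_j\frac{2\sqrt{(x_j+\lambda/2)(z_j+\lambda/2)}}{x_j+z_j+\lambda}.$$
This is the Skewed-$\chi^2$ kernel of Li et al. [12]. Two separate rows of Table 1 in [19] thus describe the same kernel up to normalization. One uses Laplace features of $\mathbf{x}$, and the other uses Fourier features of $\log(\mathbf{x}+\lambda/2)$.

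The second construction has an analogue for both examples. Each has $\psi(t)=\int_0^\infty(1-e^{-ty})\,\nu(dy)$, where $\nu$ has density $\beta y^{-3/2}/(2\sqrt\pi)$ or $e^{-\lambda y}/y$. Hence
$$\psi(x)+\psi(z)-\psi(x+z)=\int(1-e^{-xy})(1-e^{-zy})\,\nu(dy)$$
is a covariance function.

> **Algorithm 1: Random phase features**
>
> 1. Draw independent centered Gaussian processes $G_{lj}$, for $l\le s$ and $j\le d$, with this covariance.
> 2. Round $\mathbf{x}$ to the grid point $\bar{\mathbf{x}}$ defined in Appendix A.1.
> 3. Return $\sqrt{k(\mathbf{x},\mathbf{x})/s}\,\big(\exp(\mathrm{i}\sum_jG_{lj}(\bar x_j))\big)_{l\le s}$.

Composing a coordinatewise embedding with Fourier features is an established idea [12, 18]. We use it as a benchmark.

**Proposition 3.** *For every kernel (1), compact $\mathcal{M}\subset\mathbb{R}^d_+$ and $\epsilon\in(0,1)$, there is an $\epsilon$-accurate map with $O(\epsilon^{-2}d\log((N+2)/\epsilon))$ coordinates. For the two examples, Algorithm 1 produces one with probability at least $1/2$.*

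## 3. Lower Bounds and Exact Exponents

Appendix A contains the proofs. Write $\mathcal{P}_d=\{\mathbf{x}\in\mathbb{R}^d_+:\sum_jx_j=1\}$ for the set of histograms. On this domain $N=d\psi(2/d)$, which equals $\beta\sqrt{2d}$ and $d\log(1+2/(\lambda d))$ in the two examples.

**Theorem 4.** *Let $\Psi$ be an exponential map of size $s$ that is $1/20$-accurate on $\mathcal{M}$.*

*(a) For any kernel (1) and $\mathcal{M}=\{0,1,\dots,\lceil2\psi(1)d\rceil\}^d$, we have $s\ge c_q2^{c_qd}$, where $c_q>0$ depends only on $q$.*

*(b) For $\mathcal{M}=\mathcal{P}_d$, we have $s\ge c\,2^{c\min(d,D)}$, where $c>0$ is absolute and $D$ is as follows.*

| Kernel | $D$ |
|---|---|
| Exponential-Semigroup | $(\beta\sqrt d)^{3/4}$ |
| Reciprocal-Semigroup, or Skewed-$\chi^2$ | $\lambda^{-2/3}$ |
| Exponentiated-$\chi^2$: $\exp\big(-\gamma\sum_j\frac{(x_j-z_j)^2}{x_j+z_j}\big)$ | $\gamma^{1/2}$ |

*(c) For the two semigroup examples on $\mathcal{P}_d$, if $\rho\equiv1$, then (b) also holds with $D=N$.*

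Adding mass to a bin makes $K$ insensitive to small changes in that bin. For an exponential map, adding mass is a linear operation on $\mathbf{e}(\mathbf{x})$. A linear map must therefore be able to erase any chosen set of input bits while remaining sensitive to the others. The next lemma shows that this takes exponential dimension, even when only directions are constrained.

**Lemma 5.** *Let $m,\ell$ be positive integers, and let $v_a\in\mathbb{C}^s$ for $a\in\{0,1\}^m$. Suppose that for every $S\subset[m]$ there is a matrix $B_S$, with all $B_Sv_a\ne0$, such that*
$$\frac{|\langle B_Sv_a,B_Sv_{a'}\rangle|}{\|B_Sv_a\|\,\|B_Sv_{a'}\|}\quad\begin{cases}>0.6&\text{if $a,a'$ agree on $S$,}\\<0.3&\text{if $a,a'$ differ in at least $\ell$ positions of $S$.}\end{cases}$$
*Then $s\ge\frac1{15}2^{m/(16\ell)}$.*

For positive weights we can identify the leading constant in the exponent.

**Theorem 6.** *Consider either semigroup example on $\mathcal{P}_d$, and let $0<\epsilon\le1/20$. There is an absolute constant $C$ such that the following hold.*

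*(a) The random Laplace features of [19] are $\epsilon$-accurate with probability at least $1/2$ when $s\ge Ce^N\epsilon^{-2}d\log((N+2)/\epsilon)$.*

*(b) Suppose that $d\to\infty$, $N/\log d\to\infty$ and $N/d\to0$. Every $\epsilon$-accurate Laplace map has $\log s\ge(1-o(1))N$. Every $\epsilon$-accurate rescaled Laplace map has $\log s\ge(1-C\epsilon-o(1))N$.*

For the cube $[r,R]^d$, put $\mathcal{T}=[2r,2R]$. For $t\in\mathcal{T}$ and a probability measure $\pi$ on $\mathcal{T}$, define
$$p_t(w)=\frac{e^{-tw}q(w)}{\phi(t)},\qquad p_\pi=\int p_t\,d\pi(t),\qquad p^*=\max_{t\in\mathcal{T}}p_t,$$
and set
$$H(\pi)=\int p_\pi\log\frac{p^*}{p_\pi}\,dw,\qquad \mathcal{E}=\sup_\pi H(\pi).$$
Since $p^*\ge p_\pi$ and $\int p^*>1$, we have $\mathcal{E}>0$. Jensen's inequality gives $\mathcal{E}\le\log\int p^*<\infty$. This upper bound is Shtarkov's minimax regret [17].

**Theorem 7.** *Fix $0\le r<R$ and a density $q$ with $\int w^2e^{-2rw}q(w)\,dw<\infty$. Let $s_d(\epsilon)$ and $s_d^*(\epsilon)$ be the smallest sizes of an $\epsilon$-accurate Laplace map and rescaled Laplace map on $[r,R]^d$. Then*
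$$\lim_{d\to\infty}\frac{\log s_d(\epsilon)}d=\mathcal{E}\quad\text{for every }\epsilon\in(0,1),\qquad\lim_{\epsilon\to0}\liminf_{d\to\infty}\frac{\log s_d^*(\epsilon)}d=\mathcal{E}.$$

Both theorems handle rescaling through the following reduction. A *positive sum* with $s$ terms is a function $F(\sigma)=\sum_{i\le s}c_ie^{-\mathbf{w}_i^T\sigma}$ with $c_i>0$ and $\mathbf{w}_i\in\mathbb{R}^d$.

**Lemma 8.** *For the kernels and domains of Theorems 6 and 7, suppose that a rescaled Laplace map of size $s$ is $\epsilon$-accurate, with $0<\epsilon\le1/20$. Then some positive sum $F$ with $s$ terms satisfies*
$$|\log F-\log\Phi|\le\Delta\quad\text{on }2\mathcal{M},\tag{3}$$
*where $\Delta=C\epsilon(N+\log 2d)$. The constant $C$ is absolute on $\mathcal{P}_d$, and depends only on $q,r,R$ on the cube.*

For a Laplace map without rescaling, taking $\mathbf{x}=\mathbf{z}$ in Definition 1 gives (3) directly, with $\Delta=\log(1/(1-\epsilon))$.

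## 4. Consequences for Histogram Kernels

**Bandwidth.** The experiments in [19] use the Exponential-Semigroup kernel with $(\beta,d)=(0.01,4200)$ and $(0.001,24000)$. If the descriptors have unit mass, these give $N\approx0.92$ and $N\approx0.22$, where the factor $e^N$ is harmless. Theorem 6 gives the cost of uniform accuracy for much narrower kernels.

**Two-stage maps.** The Exponentiated-$\chi^2$ map was reported in [19] to be six times slower than its competitors, because of its intermediate coordinatewise embedding. By Theorem 4(b), that stage cannot be replaced by better frequencies, a linear layer and normalization at polynomial size, once $\gamma\gg\log^2d$.

**The reciprocal kernel on a cube.** Put $a=\lambda+2r$, $b=\lambda+2R$ and $\Lambda=\log(b/a)$. The $p_t$ are the exponential densities with rates in $[a,b]$. On $[1/b,1/a]$ we have $p^*(w)=1/(ew)$, and $\int p^*=1+\Lambda/e$. A log-uniform mixture of the rates has density $(e^{-aw}-e^{-bw})/(\Lambda w)$, with mass at most $2/\Lambda$ outside $[1/b,1/a]$. For $\Lambda\ge e$ it follows that
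$$(1-2/\Lambda)\log(\Lambda/e)\le\mathcal{E}\le\log(1+\Lambda/e).$$
The optimal size therefore grows exponentially in $d$, with base asymptotic to $\Lambda/e$ as $\Lambda\to\infty$.

## 5. Conclusions

The nearly linear guarantee for random Laplace features depends on measuring error additively. For the normalized kernel, the cost on the domains above is exponential or stretched-exponential, and a coordinatewise nonlinearity removes it. Our bounds concern uniform approximation and do not address prediction on a particular dataset. We also leave one gap: for fully general exponential maps on histograms, we do not know whether the powers in Theorem 4(b) are optimal.

## A. Technical Details

Since $q$ is a density, $\psi$ is a strictly concave increasing bijection of $[0,\infty)$.

### A.1. Proof of Proposition 3

Fix $\eta\in(0,1]$. For $\sigma\in2\mathcal{M}$, obtain $\sigma^-$ and $\sigma^+$ by rounding each coordinate down and up to $\{t:d\psi(t)/\eta\in\mathbb{Z}\}$. When $\mathcal{M}$ is a cube, also clamp the result to $2\mathcal{M}$. Let $\mathcal{G}$ be the set of all rounded points. Before clamping, they correspond to non-negative integer vectors with sum at most $d(N+1)/\eta$. Hence

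$$\Phi(\sigma^-)\le e^\eta\Phi(\sigma^+),\qquad\min_{\mathcal{G}}\Phi\ge e^{-N-1},\qquad\log|\mathcal{G}|\le d\log\big(e+e(N+1)/\eta\big).\tag{4}$$

Take $\eta=\epsilon^2/16$ and $\bar{\mathbf{x}}=(2\mathbf{x})^-/2$. Monotonicity gives
$$K(\mathbf{x},\bar{\mathbf{x}})\ge\sqrt{\Phi(2\mathbf{x})/\Phi(2\bar{\mathbf{x}})}\ge e^{-\eta/2}.$$
The exact unit feature vectors of $\mathbf{x}$ and $\bar{\mathbf{x}}$ are thus within distance $\sqrt\eta$, so $|K(\mathbf{x},\mathbf{z})-K(\bar{\mathbf{x}},\bar{\mathbf{z}})|\le\epsilon/2$.

The Johnson–Lindenstrauss lemma approximates $K$ on the rounded points to within $\epsilon/2$, in dimension $O(\epsilon^{-2}\log(2|\mathcal{G}|))$. Multiplying by $\sqrt{k(\mathbf{x},\mathbf{x})}$ proves the first claim.

In Algorithm 1, $G_{lj}(x)-G_{lj}(z)$ has variance $2\psi(x+z)-\psi(2x)-\psi(2z)$. Therefore
$$\mathbb{E}\exp\Big(\mathrm{i}\sum_j\big(G_{lj}(\bar x_j)-G_{lj}(\bar z_j)\big)\Big)=K(\bar{\mathbf{x}},\bar{\mathbf{z}}).$$
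Hoeffding's inequality and a union bound over pairs of rounded points finish the proof. ∎

### A.2. Proof of Lemma 5

We combine Forster's change of basis with random restrictions of a Fourier expansion, a device familiar from [13]. Forster's theorem [9] says the following. Given at least $n$ vectors $v_a\in\mathbb{R}^n$, any $n$ of which are independent, there is an invertible $A$ such that the unit vectors $Av_a/\|Av_a\|$ have average outer product $I/n$.

Identify $\mathbb{C}^s$ with $\mathbb{R}^n$, where $n=2s$, and regard each $B_S$ as a complex matrix with $n$ columns. We may assume that $2^m\ge n$ and $\ell\le m/2$, since otherwise the conclusion is immediate.

The hypotheses are finitely many strict inequalities, so we can perturb the $v_a$ into general position. Apply Forster's theorem, absorb $A^{-1}$ into $B_S$, and scale each $B_S$. The hypotheses still hold, and for uniform $a$,
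$$\|v_a\|=1,\qquad\mathbb{E}\,v_av_a^T=I/n,\qquad\|B_S\|_F=1.$$

Expand $v_av_a^T=\sum_{T\subset[m]}V_T\chi_T(a)$ in the characters $\chi_T(a)=(-1)^{\sum_{j\in T}a_j}$. Parseval's identity gives $\sum_T\|V_T\|_F^2=1$. Averaging over the bits outside $S$, define
$$P_S(a)=\mathbb{E}\big[B_Sv_av_a^TB_S^*\,\big|\,a_S\big]=\sum_{T\subset S}B_SV_TB_S^*\,\chi_T(a).$$
Let $\tau_S(a)=\operatorname{tr}P_S(a)$ and $W_S=\mathbb{E}\|P_S(a)\|_F^2$. Note that $\mathbb{E}\,\tau_S=1/n$.

Since $\langle uu^*,u'u'^*\rangle_F=|\langle u,u'\rangle|^2$, squaring and averaging the hypotheses gives
$$\|P_S(a)\|_F^2\ge0.36\,\tau_S(a)^2,\qquad\langle P_S(a),P_S(a')\rangle_F\le0.09\,\tau_S(a)\tau_S(a').\tag{5}$$
The second inequality holds whenever $a,a'$ differ in at least $\ell$ positions of $S$. The first implies $W_S\ge0.36\,\mathbb{E}\tau_S^2\ge0.36/n^2$.

Put $t=\log_2(50n^2)$. A uniformly random $S$ contains a given $T$ with probability $2^{-|T|}$, and has $|S|\ge m/2$ with probability at least $1/2$. So there is an $S$ with $|S|\ge m/2$ and
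$$\sum_{T\subset S,\ |T|>t}\|B_SV_TB_S^*\|_F^2\le\sum_{T\subset S,\ |T|>t}\|V_T\|_F^2\le2^{1-t}\le W_S/9.\tag{6}$$

Fix this $S$. Obtain $a'$ from a uniform $a$ by flipping a uniformly random $\ell$-subset of $S$. By (5) and Cauchy–Schwarz,
$$\mathbb{E}\langle P_S(a),P_S(a')\rangle_F\le0.09\,\mathbb{E}\tau_S^2\le W_S/4.$$
For $T\subset S$, the flipped set meets $T$ with probability at most $\ell|T|/|S|$. Hence $1-\mathbb{E}\chi_T(a)\chi_T(a')\le\min(2,4\ell|T|/m)$. Parseval's identity and (6) now give
$$\frac34W_S\le W_S-\mathbb{E}\langle P_S(a),P_S(a')\rangle_F\le\frac{4\ell t}mW_S+\frac29W_S.$$
Thus $t\ge m/(8\ell)$, that is, $200s^2\ge2^{m/(8\ell)}$. ∎

### A.3. Proof of Theorem 4

By decreasing the constants, we may assume that $d$, and in (b) and (c) also $D$, exceed any fixed number.

Group $2m$ bins into pairs, and fix $h>0$ and $b\ge0$. For $a\in\{0,1\}^m$ and $S\subset[m]$, define $\mathbf{x}(a,S)$ by giving pair $j$ the masses
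$$\big(ha_j,\ h(1-a_j)\big)+\mathbf{1}_{j\notin S}\,(b,b).$$
On $\mathcal{P}_d$, one further bin holds the remaining mass, which does not depend on $a$. This requires $m(h+2b)\le1$. All other bins are empty.

We have $\mathbf{x}(a,S)=\mathbf{y}(a)+\mathbf{z}(S)$. So $\Psi(\mathbf{x}(a,S))$ is a nonzero multiple of $B_Sv_a$, where $v_a=\mathbf{e}(\mathbf{y}(a))$ and $B_S=B\operatorname{diag}\mathbf{e}(\mathbf{z}(S))$.

If $a,a'$ differ in $n_1$ positions of $S$ and $n_2$ positions outside it, then
$$K(\mathbf{x}(a,S),\mathbf{x}(a',S))=e^{-n_1g(0)-n_2g(b)},\qquad g(b)=2\psi(2b+h)-\psi(2b)-\psi(2b+2h).$$
For Exponentiated-$\chi^2$, the same formula holds with $g(b)=2\gamma h^2/(2b+h)$.

Suppose that $mg(b)\le1/4$, and let $\ell=\lceil2/g(0)\rceil\le3/\min(1,g(0))$. Since $e^{-1/4}-0.15>0.6$ and $e^{-2}+0.15<0.3$, inequality (2) verifies the hypotheses of Lemma 5. Therefore
$$s\ge\tfrac1{15}\,2^{\min(m,\,mg(0))/48}.\tag{7}$$

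**(a)** Take $m=\lfloor d/2\rfloor$ and $h=1$. Strict concavity gives $g(0)>0$. The increments $\delta(t)=\psi(t+1)-\psi(t)$ are positive and decreasing, and $g(b)=\delta(2b)-\delta(2b+1)$. Hence $\sum_{b=0}^\infty g(b)\le\psi(1)$. Some integer $0\le b<\lceil4m\psi(1)\rceil$ therefore has $mg(b)\le1/4$. The resulting points lie in $\mathcal{M}$, and (7) applies.

**(b)** Take $b=1/(4m)$ and put $m_0=\lfloor(d-1)/2\rfloor$. For both semigroup examples $|\psi''|$ is decreasing, so $g(b)\le h^2|\psi''(2b)|$. Each choice below has $mh\le1/2$ and $mg(b)\le1/4$.

- *Exponential-Semigroup.* Take $m=m_0$, $\theta=\beta\sqrt{m/2}$ and $h=1/(2m\sqrt\theta)$. Then $mg(b)\le mh^2\beta(2m)^{3/2}/4=1/4$ and $mg(0)=(2-\sqrt2)\theta^{3/4}$.
- *Reciprocal-Semigroup.* Take $m=\min(m_0,\lfloor(4\lambda)^{-2/3}\rfloor)$ and $h=\lambda$. Then $mg(b)\le4m^3\lambda^2\le1/4$ and $g(0)=\log(4/3)$.
- *Exponentiated-$\chi^2$.* Take $m=m_0$ and $h=1/(4m\sqrt\gamma)$. Then $mg(b)\le m\gamma h^2/b=1/4$ and $mg(0)=\sqrt\gamma/2$.

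In each case (7) gives the claim.

**(c)** The function $\omega(\sigma)=\|\Psi(\sigma/2)\|^2$ is a linear combination of at most $s^2$ exponentials. Accuracy at $(\mathbf{x}+\mathbf{z})/2$ gives $\omega(\mathbf{x}+\mathbf{z})/k(\mathbf{x},\mathbf{z})\in[1/2,2]$. So the matrix with entries
$$\omega(\mathbf{x}+\mathbf{z})/\sqrt{k(\mathbf{x},\mathbf{x})k(\mathbf{z},\mathbf{z})}$$
has rank at most $s^2$, diagonal at least $1/2$, and entries in $[0,2K(\mathbf{x},\mathbf{z})]$.

The Gilbert–Varshamov bound gives at least $2^{m/6}$ words $a$ at pairwise distance at least $m/4$. Restricted to at most $\lceil e^{mg(0)/4}/4\rceil$ of the corresponding points $\mathbf{x}(a,[m])$, the matrix is strictly diagonally dominant. Hence
$$s^2\ge\min\big(2^{m/6},\ e^{mg(0)/4}/4\big).$$
Take $m=m_0$ and $h=1/m$ for the first example. Take $m=\min(m_0,\lfloor1/\lambda\rfloor)$ and $h=\lambda$ for the second, where $N\le2/\lambda$. In both cases $m$ and $mg(0)$ are $\Omega(\min(d,N))$. ∎

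### A.4. Proof of Lemma 8

For a segment $I=[\sigma,\sigma']$, write
$$J_f(I)=\tfrac12\big(f(\sigma)+f(\sigma')\big)-f\big(\tfrac{\sigma+\sigma'}2\big).$$
Let $I_1,I_2$ be the two halves of $I$, and let $I_3$ be its middle half. Direct expansion gives
$$J_f(I)=J_f(I_1)+J_f(I_2)+2J_f(I_3).\tag{8}$$

Let $F_0$ be the positive sum formed from the nodes and weights of the given map. Put $A=\log\Phi$, which is convex, and $f=\log F_0-A$. For $I=[2\mathbf{x},2\mathbf{z}]$, the two quantities compared in (2) are $e^{-J_{\log F_0}(I)}$ and $e^{-J_A(I)}$. If $J_A(I)\le1$, their ratio is within $3e\epsilon<1/2$ of $1$. Thus
$$|J_f(I)|\le\delta:=18\epsilon\quad\text{whenever }J_A(I)\le1.\tag{9}$$

**Step 1: middle halves.** We claim that, for some $c_0\in(0,1]$, every one-dimensional interval in the relevant range satisfies
$$J_{-\psi}(I_3)\ge c_0\min\big(1,J_{-\psi}(I)\big).$$
Let $I$ have center $\mu$ and half-length $l$.

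- For $\psi=\beta\sqrt t$ and $y=l/\mu$, the gap is $\beta\sqrt\mu\,\big(1-\frac12\sqrt{1+y}-\frac12\sqrt{1-y}\big)$. The bracket is a power series in $y^2$ with non-negative coefficients, and lies in $[y^2/8,\,0.3y^2]$. So $c_0=1/16$ works.
- For $\psi=\log(1+t/\lambda)$ and $y=l/(\mu+\lambda)$, the gap is $-\frac12\log(1-y^2)$. Then $J_{-\psi}(I_3)\ge y^2/8$ and $\min(1,J_{-\psi}(I))\le2y^2$. Again $c_0=1/16$ works.
- In Theorem 7, $-\psi''(t)$ is the variance of $p_t$. It is positive and continuous on $\mathcal{T}$ by the moment condition. Take $c_0=\min|\psi''|/(4\max|\psi''|)$.

Summing over coordinates shows that $J_A(I)>1$ implies $J_A(I_3)\ge c_0$.

**Step 2: all segments.** Recursively replace each segment having $J_A>1$ by $I_1$, $I_2$ and two copies of $I_3$. Uniform continuity of $A$ makes the recursion finite. Let $n(I)$ be the number of replacements.

We claim that $n(I)\le J_A(I)/c_0$ always, and that $n(I)\le J_A(I)/c_0-1$ when $J_A(I)\ge c_0$. This is clear if $I$ is not replaced. Otherwise, induction, Step 1 and (8) give
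$$n(I)=1+n(I_1)+n(I_2)+2n(I_3)\le1+J_A(I)/c_0-2.$$
There are $1+3n(I)$ final segments. With $\kappa=3\delta/c_0$, (8) and (9) therefore give
$$|J_f(I)|\le\delta+\kappa J_A(I)\quad\text{for every segment in }2\mathcal{M}.$$

**Step 3: an affine correction.** This step follows the stability theory of convex functions [6, 10]. Both functions $g=\kappa A\pm f$ satisfy $J_g\ge-\delta$.

On any segment, let $U$ be the largest excess of $g$ over its chord. The maximizer is the midpoint of a subsegment that starts at the nearer endpoint. Hence $U\le U/2+\delta$, so $U\le2\delta$. Repeated pairing shows that $g$ satisfies Jensen's inequality for $d+2$ points up to an error $2\delta\lceil\log_2(d+2)\rceil$.

Since $-N\le A\le0$, Carathéodory's theorem shows that every $(\sigma,y)$ in the convex hull of the graph of $f$ satisfies
$$|y-f(\sigma)|\le\Delta_0:=\kappa N+2\delta\lceil\log_2(d+2)\rceil.$$
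Translate this hull up and down by $2\Delta_0$. The two translates are disjoint compact convex sets with the same projection, so they are strictly separated by the graph of an affine function $\xi$. Then $|f-\xi|\le2\Delta_0$, and $F=F_0e^{-\xi}$ is the required positive sum. ∎

### A.5. Proof of Theorem 6

**(a)** We record a sampling bound that will be used again. Take $\eta=\epsilon/4$ in (4). Suppose that a random node $\mathbf{w}\in\mathbb{R}^d_+$ and a weight $c(\mathbf{w})>0$ satisfy
$$Y_\sigma:=\frac{c(\mathbf{w})e^{-\mathbf{w}^T\sigma}}{\Phi(\sigma)}\le Z,\qquad1-\eta\le\mathbb{E}Y_\sigma\le1\qquad(\sigma\in\mathcal{G}).\tag{10}$$
Let $F$ be the average of $s\ge3Z\eta^{-2}\log(4|\mathcal{G}|)$ independent terms $c(\mathbf{w})e^{-\mathbf{w}^T\sigma}$.

Since $\operatorname{Var}Y_\sigma\le Z$, Bernstein's inequality gives $F/\Phi\in[1-2\eta,1+\eta]$ on $\mathcal{G}$ with probability at least $1/2$. Both $F$ and $\Phi$ are non-increasing in each coordinate, so (4) extends this to $|F/\Phi-1|\le\epsilon$ on $2\mathcal{M}$. As $\mathcal{M}$ is convex and $K\le1$, the associated Laplace map is $\epsilon$-accurate.

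For the features of [19], condition (10) holds with $c\equiv1$ and $Z=e^{N+1}$.

**(b)** It suffices to prove $\log s\ge(1-o(1))N-2\Delta$ for positive sums satisfying (3). For $\mathbf{u}\in\mathcal{P}_d$, let
$$a(\mathbf{u})=\sum_j\psi(2u_j),\qquad\mathrm{KL}(\mathbf{u})=\sum_ju_j\log(du_j).$$
We first show that, for every positive integer $m$,
$$\log s\ge\min_{\mathbf{u}\in\mathcal{P}_d}\{a(\mathbf{u})+m\,\mathrm{KL}(\mathbf{u})\}-m\psi(2/m)-2\Delta.\tag{11}$$

Let $\mathbf{U}$ be the empirical histogram of $m$ independent uniform bins. Concavity gives $a(\mathbf{U})\le m\psi(2/m)$. With $Z_i=\frac1d\sum_je^{-2w_{ij}/m}$, we obtain
$$\sum_ic_iZ_i^m=\mathbb{E}F(2\mathbf{U})\ge e^{-\Delta-m\psi(2/m)}.$$
Now test term $i$ at the histogram $u_j=e^{-2w_{ij}/m}/(dZ_i)$. It satisfies $2\mathbf{w}_i^T\mathbf{u}+m\,\mathrm{KL}(\mathbf{u})=-m\log Z_i$. Hence
$$c_iZ_i^m\le F(2\mathbf{u})\,e^{-m\mathrm{KL}(\mathbf{u})}\le e^{\Delta-a(\mathbf{u})-m\mathrm{KL}(\mathbf{u})}.$$
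Comparing the last two displays proves (11).

For the Exponential-Semigroup kernel, Jensen's inequality gives
$$a(\mathbf{u})=N\sum_{j:\,u_j>0}u_j(du_j)^{-1/2}\ge Ne^{-\mathrm{KL}(\mathbf{u})/2}\ge N-\tfrac N2\mathrm{KL}(\mathbf{u}).$$
With $m=\lceil N/2\rceil=o(d)$, inequality (11) gives $\log s\ge N(1-\sqrt{m/d})-2\Delta$.

For the Reciprocal-Semigroup kernel, put $n=2/\lambda$. The assumptions imply $n\sim N\to\infty$ and $\kappa:=\sqrt{d/n}\to\infty$. Take $m=\lceil n/(\log\kappa-1)\rceil=o(n)$. Let $\zeta(u)=u\log(du)-u+1/d\ge0$, so that $\sum_j\zeta(u_j)=\mathrm{KL}(\mathbf{u})$.

- If $u\le\kappa/d$, then $nu\le1/\kappa$, so $\log(1+nu)\ge nu(1-1/\kappa)$.
- If $u>\kappa/d$, then $m\zeta(u)\ge mu(\log\kappa-1)\ge nu$.

Summing over bins gives $a(\mathbf{u})+m\,\mathrm{KL}(\mathbf{u})\ge n(1-1/\kappa)$. Finally, $m\psi(2/m)=m\log(1+n/m)=o(n)$, so (11) gives the claim. ∎

### A.6. Proof of Theorem 7

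For all real $w$, define
$$L_t(w)=\frac{e^{-tw}}{\phi(t)},\qquad L_\pi=\int L_t\,d\pi(t),\qquad L^*=\max_{t\in\mathcal{T}}L_t,\qquad h_\pi=\log\frac{L^*}{L_\pi}\ge0.$$
Then $H(\pi)=\int h_\pi p_\pi$.

Fix a countable dense set $\mathcal{T}_0\subset\mathcal{T}$ containing both endpoints. Call $\pi$ *full* if it has an atom at every point of $\mathcal{T}_0$, and fix a full $\pi_0$. For full $\pi$, the function $h_\pi$ is continuous and bounded, because $L^*\le(L_{2r}+L_{2R})/\phi(2R)$.

**Upper bound.** We use sensitivity sampling [11], restricted to a typical set. Fix $\gamma\in(0,1/2]$. For any $\pi$, the full measure $\tilde\pi=(1-\gamma)\pi+\gamma\pi_0$ satisfies
$$\int h_{\tilde\pi}\,p_\pi\le H(\pi)-\log(1-\gamma)\le\mathcal{E}+2\gamma.$$
The map $\pi'\mapsto\int h_{\tilde\pi}p_{\pi'}$ is weakly continuous. By compactness there are full measures $\pi_1,\dots,\pi_n$, independent of $d$, such that every $\pi'$ has $\int h_{\pi_l}p_{\pi'}<\mathcal{E}+3\gamma$ for some $l$. Put
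$$G=\bigcup_{l\le n}\Big\{\mathbf{w}\in\mathbb{R}^d_+:\sum_jh_{\pi_l}(w_j)\le d(\mathcal{E}+4\gamma)\Big\},\qquad Z=\int_G\prod_jp^*(w_j)\,d\mathbf{w}.$$
On the $l$-th set, $\prod_jp^*(w_j)\le e^{d(\mathcal{E}+4\gamma)}\prod_jp_{\pi_l}(w_j)$. Hence $Z\le ne^{d(\mathcal{E}+4\gamma)}$.

Given $\sigma\in\mathcal{T}^d$, take $\pi'$ to be the empirical distribution of its coordinates. Hoeffding's inequality shows that $G$ has probability $1-o(1)$ under $\prod_jp_{\sigma_j}$, uniformly in $\sigma$.

Sample $\mathbf{w}$ from the density $\mathbf{1}_G\prod_jp^*(w_j)/Z$, with weight $c(\mathbf{w})=Z/\prod_jL^*(w_j)$. Then $Y_\sigma\le Z$, and $\mathbb{E}Y_\sigma$ is the probability just estimated. So (10) holds for large $d$, and the sampling bound of A.5, which is valid for every $\epsilon\in(0,1)$, gives
$$\limsup_{d\to\infty}d^{-1}\log s_d(\epsilon)\le\mathcal{E}+4\gamma.$$
Now let $\gamma\to0$.

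**Lower bound.** Consider positive sums satisfying (3) with $\Delta=o(d)$, along any sequence $d\to\infty$. We show that $\liminf d^{-1}\log s\ge\mathcal{E}$. Since $H$ is concave and non-negative, $H(\tilde\pi)\ge(1-\gamma)H(\pi)$. It therefore suffices to prove the bound $H(\pi)$ for each full $\pi$.

Integrating $F/\Phi$ against $\pi'^{\otimes d}$ shows that, for every probability measure $\pi'$ on $\mathcal{T}$,
$$e^{-\Delta}\le\sum_ic_i\prod_jL_{\pi'}(w_{ij})\le e^\Delta.\tag{12}$$
Let $a_i=c_i\prod_jL_\pi(w_{ij})$, and let $\mu$ be the probability distribution on indices proportional to $a_i$. Let $Q_i$ be the empirical distribution of the coordinates of $\mathbf{w}_i$.

Fix $t\in\mathcal{T}_0$. Put $u_t=L_t/L_\pi$ and $b=1/\pi(\{t\})$, so that $|u_t-1|\le b$. For $|\alpha|\le1/(2b)$, the measure $\pi'=(1-\alpha)\pi+\alpha\delta_t$ is a probability measure, and $L_{\pi'}/L_\pi=1+\alpha(u_t-1)$. Using (12) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
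$$\mathbb{E}_{i\sim\mu}\exp\Big(\alpha d\int(u_t-1)\,dQ_i\Big)\le e^{2\Delta+\alpha^2b^2d}.$$
For any fixed $\theta\in(0,1]$, Markov's inequality with $\alpha=\pm\theta/(2b^2)$ gives
$$\mu\Big\{i:\Big|\int u_t\,dQ_i-1\Big|>\theta\Big\}\le2e^{2\Delta-\theta^2d/(4b^2)}\to0.$$

A diagonal argument now gives sets of indices, each of $\mu$-mass at least $1/2$, on which $\int u_t\,dQ_i\to1$ uniformly for each $t\in\mathcal{T}_0$. Choose the heaviest index $i=i(d)$ in each set. By (12), it has $a_i\ge e^{-\Delta}/(2s)$.

Choose each $\sigma_j\in\mathcal{T}$ to maximize $L_{\sigma_j}(w_{ij})$. Positivity of the weights and (3) give
$$a_i\exp\Big(d\int h_\pi\,dQ_i\Big)=c_i\prod_jL^*(w_{ij})\le e^\Delta.$$
Consequently,
$$\log s\ge d\int h_\pi\,dQ_{i(d)}-2\Delta-\log2.\tag{13}$$

It remains to identify the limit of $Q_{i(d)}$. Let $Q$ be any vague subsequential limit. For interior $t\in\mathcal{T}_0$, the function $u_t$ vanishes at $\pm\infty$, because $\pi$ has atoms at both endpoints. Hence $\int u_t\,dQ=1$.

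The measure $Q/L_\pi$ thus has two-sided Laplace transform $\phi$ on a dense subset of $(2r,2R)$. By convexity, the same holds on the whole open interval. Uniqueness of Laplace transforms gives $Q/L_\pi=q\,dw$, that is, $Q=p_\pi\,dw$.

This limit is a probability measure, so $Q_{i(d)}$ converges to it weakly. Since $h_\pi$ is bounded and continuous, (13) yields $\liminf d^{-1}\log s\ge H(\pi)$.

For Laplace maps with fixed $\epsilon$, the error $\Delta$ is constant, which proves the first limit in the theorem. For the second, $s_d^*\le s_d$ gives the upper bound. If the lower bound failed, there would be $\gamma>0$, $\epsilon_n\to0$ and $d_n\to\infty$ with $\log s^*_{d_n}(\epsilon_n)\le d_n(\mathcal{E}-\gamma)$. Since $N=d\psi(2R)$, Lemma 8 would then give positive sums of these sizes with $\Delta=o(d_n)$, a contradiction. ∎
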